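\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vg{{\bm{g}}}
\def\vu{{\bm{u}}}

\title{Inexact Polyak Stepsize Meets a Two-Point Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polyak stepsize lets gradient descent adapt to $(L_0,L_1)$-smoothness without a clipping threshold.
\citet{takezawa2024} proved this for the classical stepsize and for Inexact Polyak Stepsize, which needs only a lower bound on the loss.
Their proofs separate the iterations by gradient norm and then recombine two different estimates.
Later analyses improve the result for the classical stepsize, but they also rest on consequences of a generalized descent lemma.
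In this note, we derive both theorems of Takezawa et al.\ from one short argument that uses only the definitions.
Convexity alone produces one iterate and one nearby point at which the gradient has changed by at least half of its norm.
Smoothness is then applied to this pair of points and nowhere else.
The argument also removes one of the three terms from the rate of Inexact Polyak Stepsize, and it shows that $L$-smoothness is unnecessary once the number of iterations passes an explicit threshold.
\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and differentiable, and suppose that the problem
\begin{equation}
    f^\star \coloneqq \min_{\vx\in\mathbb{R}^d} f(\vx)
\end{equation}
has a solution $\vx^\star$.
If the curvature of $f$ grows with its gradient, the global smoothness constant $L$ can far exceed the constant $L_0$ that describes $f$ near $\vx^\star$.
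With a suitable stepsize and threshold, clipped gradient descent has a rate whose leading term involves $L_0$ in place of $L$ \citep{koloskova2023}.
\citet{takezawa2024} showed that Polyak stepsize shares this property.
Their main theorem extends it to Inexact Polyak Stepsize, which does not require $f^\star$.

Their analysis starts from two \emph{self-bounding inequalities}, which control the gradient norm by the optimality gap.
These yield a bound on the gap at iterations with a small gradient and a bound on its square root at the others, and much of the proof is spent merging the two.
For the classical stepsize, \citet{vankov2025} avoid this separation by inverting a self-bounding inequality.
Both proofs use smoothness to quantify the progress of every step.
\textit{Is it enough to use the definition of smoothness at a single pair of points?}

In this note, we show that it is.
First, the usual distance inequality gives an iterate whose optimality gap is at most $r$ times its gradient norm, for a small radius $r$.
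Next, we move a distance $2r$ downhill from this iterate.
The slope must drop by half on the way, because otherwise $f$ would fall below $f^\star$.
Under either smoothness assumption, only a small gradient can change this much over a short distance.
Hence the gradient is small, and so is the gap.
The complete proof consists of Proposition~\ref{prop:two_point} and Sec.~\ref{sec:proof}, and it invokes no earlier result.

\section{Preliminary}

\subsection{$L$-smoothness \& $(L_0,L_1)$-smoothness}

We work with the same two conditions as \citet{takezawa2024}.
The second originates in \citet{zhang2020why} and \citet{zhang2020improved}.
The constants $L$, $L_0$, and $L_1$ are positive.

\begin{assumption}[$L$-smoothness]
\label{as:smooth}
Every pair $\vx,\vy\in\mathbb{R}^d$ obeys
\begin{equation}
    \|\nabla f(\vx)-\nabla f(\vy)\|\le L\|\vx-\vy\|.
\end{equation}
\end{assumption}

\begin{assumption}[$(L_0,L_1)$-smoothness]
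\label{as:generalized}
Every pair $\vx,\vy\in\mathbb{R}^d$ at distance at most $1/L_1$ obeys
\begin{equation}
    \|\nabla f(\vx)-\nabla f(\vy)\|\le (L_0+L_1\|\nabla f(\vx)\|)\|\vx-\vy\|.
\end{equation}
\end{assumption}

\subsection{Polyak stepsize \& Inexact Polyak Stepsize}

Fix a number of iterations $T\ge1$, a lower bound $l^\star\le f^\star$, and a factor $\gamma\in(0,1]$.
We study the iteration
\begin{equation}
\label{eq:method}
    \vx_{t+1}=\vx_t-\eta_t\nabla f(\vx_t),
    \qquad
    \eta_t=\gamma\,\frac{f(\vx_t)-l^\star}{\|\nabla f(\vx_t)\|^2}.
\end{equation}
If $\nabla f(\vx_t)=\bm{0}$, then $\vx_t$ is optimal and we set $\vx_{t+1}=\vx_t$.
Polyak stepsize \citep{polyak1969} is the case $\gamma=1$, $l^\star=f^\star$, and Inexact Polyak Stepsize is the case $\gamma=1/\sqrt{T}$.
Throughout, we write
\begin{equation*}
    R\coloneqq\|\vx_0-\vx^\star\|,
    \qquad
    \sigma^2\coloneqq f^\star-l^\star,
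    \qquad
    \varepsilon_T\coloneqq\min_{0\le t\le T-1}f(\vx_t)-f^\star .
\end{equation*}
The algorithm of \citet{takezawa2024} outputs the best of $\vx_0,\dots,\vx_T$, so its error is at most $\varepsilon_T$.
The two results to be reproved are the following.

\begin{theorem}[{\citet[Theorem 4]{takezawa2024}}]
\label{thm:exact}
Under Assumptions \ref{as:smooth} and \ref{as:generalized}, Polyak stepsize achieves
\begin{equation}
    \varepsilon_T\le\mathcal{O}\left(\frac{L_0R^2}{T}+\frac{LL_1^2R^4}{T^2}\right).
\end{equation}
\end{theorem}

\begin{theorem}[{\citet[Theorem 5 and Lemma 5]{takezawa2024}}]
\label{thm:inexact}
Under Assumptions \ref{as:smooth} and \ref{as:generalized}, Inexact Polyak Stepsize achieves
\begin{equation}
\label{eq:old_rate}
    \varepsilon_T\le\mathcal{O}\left(\frac{L_0R^2+\sigma^2}{\sqrt{T}}+\frac{LL_1^2R^4}{T}+\frac{LL_1^2\sigma^4}{L_0^2T}\right).
\end{equation}
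\end{theorem}

\section{Simplified convergence analysis of Polyak stepsizes}

\subsection{Connection between the optimality gap and the change in gradient}

The following two-point inequality holds for every differentiable convex function with minimum value $f^\star$.

\begin{proposition}
\label{prop:two_point}
Let $r>0$ and $\vg\coloneqq\nabla f(\vx)\ne\bm{0}$, and suppose that $f(\vx)-f^\star\le r\|\vg\|$.
Then the point $\vy\coloneqq\vx-2r\vg/\|\vg\|$ satisfies
\begin{equation}
    \|\vg\|\le2\|\vg-\nabla f(\vy)\|.
\end{equation}
\end{proposition}

\begin{proof}
Using $f(\vy)\ge f^\star$, convexity, and the Cauchy--Schwarz inequality in turn,
\begin{equation*}
    r\|\vg\|
    \ge f(\vx)-f(\vy)
    \ge\langle\nabla f(\vy),\vx-\vy\rangle
    \ge 2r\|\vg\|-2r\|\vg-\nabla f(\vy)\|.
\end{equation*}
Divide by $r$ and rearrange.
\end{proof}

The difference $\|\vg-\nabla f(\vy)\|$ is exactly what Assumptions \ref{as:smooth} and \ref{as:generalized} bound.
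We can therefore use them as they stand, without first turning them into inequalities for function values.

\subsection{Convergence analysis under $(L_0,L_1)$-smoothness}

One statement covers both stepsizes.
Its proof is in Sec.~\ref{sec:proof}.

\begin{theorem}
\label{thm:main}
Let $f$ be convex with a minimizer $\vx^\star$, and let Assumptions \ref{as:smooth} and \ref{as:generalized} hold.
For every $T\ge1$, $\gamma\in(0,1]$, and $l^\star\le f^\star$, the iteration in Eq.~\eqref{eq:method} satisfies
\begin{equation}
\label{eq:main}
    \varepsilon_T\le\max\left\{2\gamma\sigma^2,\ \frac{16L_0R^2}{\gamma T},\ \frac{1024LL_1^2R^4}{\gamma^2T^2}\right\}.
\end{equation}
If $\gamma T\ge128L_1^2R^2$, then both the last entry of the maximum and Assumption~\ref{as:smooth} can be dropped.
\end{theorem}

\paragraph{Recovering Theorems \ref{thm:exact} and \ref{thm:inexact}:}
Setting $\gamma=1$ and $\sigma=0$ gives Theorem~\ref{thm:exact}.
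Setting $\gamma=1/\sqrt{T}$ gives
\begin{equation}
    \varepsilon_T\le\mathcal{O}\left(\frac{L_0R^2+\sigma^2}{\sqrt{T}}+\frac{LL_1^2R^4}{T}\right)
\end{equation}
for every $T\ge1$, which implies Theorem~\ref{thm:inexact}.
The appendices of \citet{takezawa2024} also give explicit constants, some of which are smaller than those in Eq.~\eqref{eq:main}.
Sec.~\ref{sec:constants} matches or improves all of them at the cost of one integration.

\paragraph{Removing the $\sigma^4$ term:}
The last term of Eq.~\eqref{eq:old_rate} is quadratic in the error $f^\star-l^\star$ of the lower bound and is multiplied by $L$.
It has no counterpart in Theorem~\ref{thm:main}.
A loose lower bound thus adds at most $2(f^\star-l^\star)/\sqrt{T}$ to the guarantee, whatever the smoothness constants are.

\paragraph{Removing $L$-smoothness:}
Once $\sqrt{T}\ge128L_1^2R^2$, Inexact Polyak Stepsize satisfies $\varepsilon_T\le\max\{2\sigma^2,16L_0R^2\}/\sqrt{T}$ under Assumption~\ref{as:generalized} alone.
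This covers functions with no finite $L$, such as the quartic in the experiments of \citet{takezawa2024}.
For the classical stepsize, guarantees of this kind are due to \citet{gorbunov2025} and \citet{vankov2025}.

\begin{table}[t]
\centering
\caption{Ingredients of convergence proofs for Polyak stepsizes under $(L_0,L_1)$-smoothness.}
\label{table:proofs}
\vskip 0.05in
\footnotesize
\begin{tabular}{lcll}
\toprule
Proof & Inexact stepsize & Derived from smoothness & Passage to the rate \\
\midrule
\citet{takezawa2024} & Yes & Two self-bounding inequalities & Split iterations, merge two sums \\
\citet{gorbunov2025}$^{(a)}$ & No & Descent, self-bounding inequalities & Split iterations, count one group \\
\citet{vankov2025}$^{(a)}$ & No & Descent, self-bounding inequalities & Invert the bound, sum, solve \\
This note & Yes & Nothing (definition used directly) & Solve one linear inequality \\
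\bottomrule
\end{tabular}
\vskip 0.05in
\parbox{0.95\linewidth}{\scriptsize (a) These works start from a symmetric or a Hessian form of $(L_0,L_1)$-smoothness, and part of their preparation handles that form. The ingredients listed here come after that part.}
\end{table}

\paragraph{Comparison with earlier proofs:}
Table~\ref{table:proofs} lists what each proof needs.
The only earlier proof of Theorem~\ref{thm:inexact} that we know is the original one.
Our argument dispenses with its two imported lemmas, its partition of the iterations, its sums of square roots, and the auxiliary parameter used to merge those sums.

For the classical stepsize, the simplest earlier proof that we know is that of \citet[Theorem 5.1]{vankov2025}.
It derives $f(\vx)-f^\star\ge\psi(\|\nabla f(\vx)\|)$, with $\psi(s)=s^2/(2L_0+3L_1s)$, from a descent inequality and estimates on a conjugate function.
It then inserts $\psi^{-1}$ into the distance inequality at each step, sums, passes to the smallest gap, and solves for that gap.
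We keep the distance inequality.
Because we select the iterate before using smoothness, the rest reduces to Proposition~\ref{prop:two_point} and an inequality that is linear in the gradient norm.

\section{Related work}

\paragraph{Polyak stepsize:}
The distance inequality that opens Sec.~\ref{sec:proof} goes back to \citet{polyak1969}, who also considered underestimates of $f^\star$.
When only a lower bound is known, either some iterate is already accurate or every step approaches $\vx^\star$.
This alternative appears in \citet[Lemma 3]{hazan2019} for $\gamma=1/2$ and in \citet{takezawa2024} for $\gamma=1/\sqrt{T}$, and we take it from them.
\citet{orabona2025} derive several rates from one smoothness-free inequality for a surrogate loss.
\citet[Lemmas 15 and 16]{richtarik2026} use a different two-point argument for H\"older smooth functions.
They bound the gap by the Bregman divergence between consecutive iterates, which requires the step to reach the Polyak level of the linear model.
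The damped steps in Eq.~\eqref{eq:method} need not reach that level.

\paragraph{$(L_0,L_1)$-smoothness:}
\citet{koloskova2023} analyzed clipped gradient descent by separating small and large gradients, and \citet{takezawa2024} and \citet{gorbunov2025} use the same separation.
\citet{gorbunov2025} and \citet{vankov2025} independently showed that the classical Polyak stepsize reaches accuracy $\epsilon$ in $\mathcal{O}(L_0R^2/\epsilon+L_1^2R^2)$ iterations.
For that stepsize we claim only a simpler proof, not a new rate.

\paragraph{Proof techniques:}
Finding one good iterate by geometry and invoking regularity afterwards is the pattern of the classical analysis of normalized subgradient methods \citep[Sec.~3.2]{nesterov2018}.
\citet[Theorem 4.1]{vankov2025} apply that analysis to normalized gradient descent under $(L_0,L_1)$-smoothness.
Proposition~\ref{prop:two_point} is an elementary one-dimensional form of the principle that an almost optimal point lies near a point of small slope \citep{brondsted1965}.
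Comparing a trial gradient step with $f^\star$ is also the usual way to prove self-bounding inequalities.
In our version, the length of the trial step does not depend on the smoothness constants, and convexity takes the place of the descent lemma.

\section{Conclusion}

We proved the convergence rates of Polyak stepsize and Inexact Polyak Stepsize under $(L_0,L_1)$-smoothness by a single argument, in which smoothness is used at only one pair of points.
For Inexact Polyak Stepsize, the resulting bound has no $\sigma^4$ term, and it holds without $L$-smoothness when $\sqrt{T}\ge128L_1^2R^2$.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\begin{proof}
Write $\Delta_t\coloneqq f(\vx_t)-f^\star$, $\vg_t\coloneqq\nabla f(\vx_t)$, and $r\coloneqq R\sqrt{2/(\gamma T)}$.
We may suppose that $\Delta_t>2\gamma\sigma^2$ for all $t<T$, since otherwise $\varepsilon_T\le2\gamma\sigma^2$.
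In particular, none of these iterates is optimal, so $\vg_t\ne\bm{0}$ and $r>0$.

Expand the square, and use $\langle\vg_t,\vx_t-\vx^\star\rangle\ge\Delta_t$, $\eta_t\|\vg_t\|^2=\gamma(\Delta_t+\sigma^2)$, and $\gamma\le1$:
\begin{equation}
\label{eq:distance}
    \|\vx_t-\vx^\star\|^2-\|\vx_{t+1}-\vx^\star\|^2
    \ge\eta_t\bigl(2\Delta_t-\gamma\Delta_t-\gamma\sigma^2\bigr)
    \ge\frac{\eta_t\Delta_t}{2}
    \ge\frac{\gamma\Delta_t^2}{2\|\vg_t\|^2}.
\end{equation}
The $T$ left-hand sides sum to at most $R^2$, so one of them is at most $R^2/T$.
For this $t$,
\begin{equation}
\label{eq:good}
    \varepsilon_T\le\Delta_t\le r\|\vg_t\|.
\end{equation}
Proposition~\ref{prop:two_point} now gives a point $\vy$ with $\|\vx_t-\vy\|=2r$ and $\|\vg_t\|\le2\|\vg_t-\nabla f(\vy)\|$.

\medskip\noindent
\textbf{Case when $8L_1r\le1$, i.e., $\gamma T\ge128L_1^2R^2$:}
Since $2r\le1/L_1$, Assumption~\ref{as:generalized} gives
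\begin{equation*}
    \|\vg_t\|\le4r(L_0+L_1\|\vg_t\|)\le4L_0r+\tfrac12\|\vg_t\|.
\end{equation*}
Hence $\|\vg_t\|\le8L_0r$, and Eq.~\eqref{eq:good} yields $\varepsilon_T\le8L_0r^2=16L_0R^2/(\gamma T)$.
Assumption~\ref{as:smooth} has not been used.

\medskip\noindent
\textbf{Case when $8L_1r>1$:}
Assumption~\ref{as:smooth} gives $\|\vg_t\|\le4Lr$, and Eq.~\eqref{eq:good} yields
\begin{equation*}
    \varepsilon_T\le4Lr^2\le4Lr^2(8L_1r)^2=\frac{1024LL_1^2R^4}{\gamma^2T^2}. \qedhere
\end{equation*}
\end{proof}

\section{Additional result on the constants}
\label{sec:constants}

This section is not needed for Theorems \ref{thm:exact}--\ref{thm:main}.
For the two stepsizes, respectively, Lemmas 3 and 4 of \citet{takezawa2024} give the explicit bounds
\begin{equation*}
    \frac{8L_0R^2}{T}+\frac{64LL_1^2R^4}{T^2}
    \qquad\text{and}\qquad
    \frac{8L_0R^2+2\sigma^2}{\sqrt{T}}+\frac{128LL_1^2R^4}{T}+\frac{8LL_1^2\sigma^4}{L_0^2T}.
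\end{equation*}
Both follow from the next statement.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation*}
    \varepsilon_T\le\max\left\{2\gamma\sigma^2,\ \frac{8L_0R^2}{\gamma T},\ \frac{128LL_1^2R^4}{\gamma^2T^2}\right\}.
\end{equation*}
If $\sigma=0$, the constants $8$ and $128$ can be replaced by $4$ and $32$.
\end{proposition}

\begin{proof}
Follow Sec.~\ref{sec:proof} up to Eq.~\eqref{eq:good}, and put $\vu\coloneqq\vg_t/\|\vg_t\|$.
Let $K\coloneqq L_0+L_1\|\vg_t\|$ if $4L_1r\le1$, and $K\coloneqq L$ otherwise.
In both cases $\|\vg_t-\nabla f(\vx_t-s\vu)\|\le Ks$ for $0\le s\le2r$, so
\begin{equation*}
    r\|\vg_t\|
    \ge f(\vx_t)-f(\vx_t-2r\vu)
    =\int_0^{2r}\langle\nabla f(\vx_t-s\vu),\vu\rangle\,ds
    \ge2r\|\vg_t\|-2Kr^2.
\end{equation*}
Thus $\|\vg_t\|\le2Kr$.
If $4L_1r\le1$, this gives $\|\vg_t\|\le4L_0r$ and $\varepsilon_T\le4L_0r^2$.
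Otherwise, it gives $\varepsilon_T\le2Lr^2\le32LL_1^2r^4$.
Substituting $r^2=2R^2/(\gamma T)$ proves the first claim.
If $\sigma=0$, Eq.~\eqref{eq:distance} holds without the factors $\tfrac12$, so the same argument applies with $r^2=R^2/(\gamma T)$.
\end{proof}

\end{document}
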